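\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Minimum Age of Gossip Under a Rate Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fresh $n$ gossiping nodes can be kept when the rates of their links may be chosen. Each link fires as an independent Poisson process of fixed rate, and all links share one budget. For every undirected network with symmetric link costs, we determine the minimum average version age up to universal constant factors. The answer is an explicit formula in the sizes of the balls of the network. It is attained, up to a constant factor, by gossiping on a forest. On the two-dimensional square grid, equal rates are known to give an age of order $n^{1/3}$. With the same links and the same total rate, the optimum is $\Theta(\log^2 n)$. If, in addition, no node may use more than $\kappa\ge1$ times its equal share, it is $\Theta(\log^2 n+(n/\kappa^2)^{1/3})$. Dimension two is critical: the optimum remains $\Theta(\sqrt n)$ on the ring, and is $\Theta(1)$ on grids of any fixed dimension three or higher. When the source's transmissions are also paid from the budget, we determine the minimum age of the worst node as well, again up to universal constants.
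\end{abstract}

\section{Introduction}

Sensor fields and vehicle fleets must keep many devices informed about a changing process with a limited number of transmissions. Age of information \cite{kaul} and its discrete counterpart, version age \cite{yates}, measure how well this is done. A central question for gossip networks is how much freshness a given connectivity structure can provide \cite{survey}.

This question has mostly been studied with equal rates: each node gossips at rate $\lambda$ and divides this rate evenly among its neighbors. Reference \cite{yates} finds an age of order $\log n$ on the fully-connected network, and \cite{clustered} obtains $O(\sqrt n)$ on the ring. Reference \cite{grid}, the starting point of this work, proves $O(n^{1/3})$ on the square grid, and \cite{tradeoff} treats further topologies. Reference \cite{mm} identifies the age with a first passage time and deduces its order on bounded-degree graphs, including $\Theta(n^{1/(D+1)})$ on the $D$-dimensional grid.

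Less is known about what the rates should be. Reference \cite{clustered} tunes a few parameters of a two-level hierarchy, and \cite{pushpull} shows that pull protocols give bounded age on certain graphs. Reference \cite{opportunistic} pools the rates into a budget $n\lambda$ and reaches $O(1)$ age on the fully-connected network by reassigning the budget over time. Reference \cite{learning} tunes the source's rates on irregular graphs by black-box search, since the age recursion is hard to optimize. To our knowledge, the best age achievable with fixed link rates has not been determined for general networks, or even for the grid.

We determine it for every undirected network, every symmetric choice of link costs and every budget, up to universal constants (Theorem~\ref{main}). Consider, for example, a vertex-transitive network with total gossip rate $n\lambda$, in which $b(r)$ nodes lie within $r$ hops of a node. If the source creates versions at rate $\lambda_e$ and updates each node at rate $\lambda/n$, then the minimum average version age is of order
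\begin{align}
\frac{\lambda_e}{\lambda}\,\min_{R\in\{0,1,\dots\}}\left\{\frac{n}{b(R)}+\Bigg(\sum_{r=0}^{R-1}\frac{1}{\sqrt{b(r)}}\Bigg)^{2}\right\}. \label{transitive}
\end{align}
This gives the following orders, in units of $\lambda_e/\lambda$.
\begin{center}
\begin{tabular}{l|cccc}
 & ring & square grid & grid of dimension $D\ge3$ & fully-connected\\ \hline
equal rates & $\sqrt n$ & $n^{1/3}$ & $n^{1/(D+1)}$ & $\log n$\\
optimal fixed rates & $\sqrt n$ & $\log^2 n$ & $1$ & $1$
\end{tabular}
\end{center}

The square root in \eqref{transitive} has a classical origin. On a fixed tree, the best rates follow the square-root capacity assignment of \cite{kleinrock}. Choosing the tree is then a concave-cost network problem \cite{gilbert,wolansky}, also known as branched transport \cite{xia}. The square-root cost is critical for that problem in the plane, where it produces a logarithm \cite{bethuel}. These results concern designs with fixed routes. Gossip races all routes against each other and keeps the winner, and with one-way links this can beat every tree by a factor of order $\log n$ (Remark~\ref{oneway}). The main work of this paper is a converse, which shows that with symmetric costs the race gains only a constant factor.

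\section{System Model and the Rate Allocation Problem}

A source, labeled $0$, creates new versions as a rate $\lambda_e$ Poisson process. The nodes $\mathcal N=\{1,\dots,n\}$ have weights $p_i>0$ that sum to one. The source sends its current version to node $i$ at rate $\lambda p_i$. We call these transmissions \emph{pushes}. They are given and cost nothing. We assume $\lambda>0$, except in Theorem~\ref{worst}.

The topology is an undirected graph $G$ on $V=\mathcal N\cup\{0\}$, in which the source may be isolated. Each edge provides two directed \emph{links} with the same positive cost per transmission. We write $c_f$ for the cost of link $f$. An \emph{allocation} $w$ gives each link a rate $w_f\ge0$, and its cost is $c(w)=\sum_f c_fw_f$. Link $f=(y,x)$ fires as a rate $w_f$ Poisson process. When it fires, $x$ keeps the newer of the versions held by $x$ and $y$. All processes are independent.

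The version age of a node is the source's version number minus its own, and $v_i$ denotes the limit of its expectation at node $i$. For a budget $B>0$, we wish to find
\begin{align}
\Delta^*(B)=\inf_{c(w)\le B}\ \sum_{i\in\mathcal N}p_iv_i .
\end{align}
In the \emph{standard model}, $p_i=1/n$, all costs equal one, the source is isolated in $G$, and $B=n\lambda$. The equal-rate networks of \cite{yates,grid} are feasible points of this model.

We give link $f$ the \emph{length} $\ell_f=\sqrt{c_f}$, and let $d$ be the resulting shortest-path distance, which is infinite between components. We set $p_0=\infty$ and define the weight of a ball as
\begin{align}
\mu_z(r)=\sum_{x\in V:\ d(z,x)\le r}p_x . \label{ball}
\end{align}
For radii $R=(R_1,\dots,R_n)\in[0,\infty)^n$, and with $1/\infty=0$, let
\begin{align}
U(R)=\sum_{i\in\mathcal N}\frac{p_i}{\lambda\mu_i(R_i)},\qquad
W(R)=\sum_{i\in\mathcal N}p_i\int_0^{R_i}\frac{dr}{\sqrt{\mu_i(r)}},\qquad
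\Psi(B)=\min_R\left\{U(R)+\frac{W(R)^2}{B}\right\}. \label{psi}
\end{align}
The minimum exists because each $R_i$ may be lowered to a distance from $i$ to a vertex. The term $U$ is the average wait for a push to land within distance $R_i$ of node $i$. We will see that $W^2/B$ accounts for the time needed to bring it to $i$. We write $x\asymp y$ when $x/y$ lies between two positive universal constants.

\section{Minimum Version Age in a General Network}

The recursion of \cite{yates} has one equation for each connected set of nodes, which makes it unsuitable for optimization. We use the following representation instead. Give every link and every push an independent exponential \emph{delay} with the corresponding rate, and let $\tau_f$ be the delay of link $f$. Let $T_i$ be the least total delay of a directed path from the source to $i$, where a path may begin with a push.

\begin{lemma}[{\cite[Thm.~2]{mm} and the accompanying remark on version age}]\label{fpp}
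For arbitrary rates, $v_i=\lambda_e\E[T_i]$.
\end{lemma}

Our task is therefore to minimize $A(w)=\sum_ip_i\E[T_i]$. In Section~\ref{levels}, we replace $U+W$ by a sum $\Phi$ over levels (Lemma~\ref{compare}). In Section~\ref{upper}, we build a forest whose age and cost are both $O(\Phi)$ (Lemma~\ref{forest}). In Section~\ref{lower}, we show that no allocation makes both much smaller than $\Phi$ (Lemma~\ref{converse}). Section~\ref{result} combines these into the main theorem.

\subsection{A Sum over Levels}\label{levels}

For each level $k\in\mathbb Z$, define
\begin{align}
\rho_k(z)=\min\{r\ge0:\mu_z(r)\ge16^k\},\qquad \sigma_k(z)=\min\{\rho_k(z),4^{-k}/\lambda\}, \label{radii}
\end{align}
where $\min\emptyset=\infty$, and let
\begin{align}
\Phi_i=\sum_{k\in\mathbb Z}4^{-k}\sigma_k(i),\qquad \Phi=\sum_{i\in\mathcal N}p_i\Phi_i .
\end{align}
The radius $\rho_k$ is nondecreasing in $k$. It satisfies $\rho_k(z)\le\rho_k(z')+d(z,z')$, so $\sigma_k$ is $1$-Lipschitz. Also, $\rho_k(z)\le d(z,0)$, with equality for $k\ge1$. We fix $k_0\le0$ with $16^{k_0}\le\min_ip_i$, so that $\rho_k$ vanishes on $V$ for $k\le k_0$.

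\begin{lemma}\label{compare}
We have $\frac34\Phi\le\min_R\{U(R)+W(R)\}\le16\Phi$.
\end{lemma}

\begin{Proof}
For $\mu\in(0,\infty]$, the sum of $4^{-k}$ over the levels with $16^k>\mu$ lies between $\frac13\mu^{-1/2}$ and $\frac43\mu^{-1/2}$. Since $r<\rho_k(i)$ exactly when $\mu_i(r)<16^k$, integration over $r$ gives
\begin{align}
\frac13\int_0^{R_i}\frac{dr}{\sqrt{\mu_i(r)}}\le\sum_k4^{-k}\min\{\rho_k(i),R_i\}\le\frac43\int_0^{R_i}\frac{dr}{\sqrt{\mu_i(r)}}. \label{layer}
\end{align}
The levels with $\rho_k(i)\le R_i$ thus contribute at most the right side of \eqref{layer} to $\Phi_i$. The other levels have $16^k>\mu_i(R_i)$, and contribute at most $\sum16^{-k}/\lambda\le\frac{16}{15}(\lambda\mu_i(R_i))^{-1}$. This proves the first inequality.

For the second, let $K$ be the largest level with $\rho_K(i)\le4^{-K}/\lambda$, and take $R_i=\rho_K(i)$. The middle sum in \eqref{layer} is at most $\frac43\sum_{k\le K}4^{-k}\sigma_k(i)$, so the integral is at most $4\sum_{k\le K}4^{-k}\sigma_k(i)$. Moreover,
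\begin{align*}
\frac1{\lambda\mu_i(R_i)}\le\frac{16^{-K}}\lambda=16\cdot4^{-(K+1)}\sigma_{K+1}(i).
\end{align*}
Adding these two bounds and averaging over $i$ finishes the proof.
\end{Proof}

\subsection{An Upper Bound by a Forest}\label{upper}

We build a hierarchy of hubs in which a hub of level $k$ owns a weight of at least $16^k$ and communicates at speed $4^k$. The selection rule is that of \cite{mettu}, and aggregation by levels is a standard idea in buy-at-bulk network design \cite{guha}.

\begin{lemma}\label{forest}
There is an allocation $w$, supported on the edges of a forest, with $c(w)\le48\Phi$ and $A(w)\le112\Phi$. If $d(i,0)\le1/(4\lambda)$ for all $i$, then the forest is a spanning tree of $G$, and its path from the source to $i$ has mean delay at most $32\Phi_i$.
\end{lemma}

\begin{Proof}
For $k_0\le k\le1$, scan the vertices with finite $\rho_k$ in nondecreasing order of $\rho_k$. Put $x$ in the hub set $H_k$ unless an earlier hub of $H_k$ is within distance $2\rho_k(x)$ of it. Then $H_{k_0}=V$ and $H_1=\{0\}$.

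For $k_0\le k\le0$ and $h\in H_k\setminus\{0\}$, proceed as follows. If $\rho_{k+1}(h)>4^{-(k+1)}/\lambda$, declare $h$ a \emph{root}. Otherwise, join $h$ to a hub of $H_{k+1}$ by a path of length at most $2\rho_{k+1}(h)=2\sigma_{k+1}(h)$, and add the rate $4^k/\ell_f$ to each link $f$ of this path, in both directions. The source is also a root.

\emph{Cost.} A path of the construction costs at most $4^{k+1}\sigma_{k+1}(h)$. When $h$ is declared a root, this same expression equals $1/\lambda$. If $q$ is the number of roots other than the source, then
\begin{align}
c(w)+\frac q\lambda\le\sum_{k=k_0}^0\ \sum_{h\in H_k\setminus\{0\}}4^{k+1}\sigma_{k+1}(h). \label{hubs}
\end{align}
By the selection rule, the closed balls of radius $\rho_k(h)$ around the hubs $h\in H_k$ are disjoint. Every vertex $i$ in the ball of $h$ has $\rho_k(i)\ge\rho_k(h)/2$. Indeed, otherwise $i$ was scanned before $h$, and some earlier hub is within $2\rho_k(i)+\rho_k(h)<2\rho_k(h)$ of $h$. In particular, the ball of a hub $h\ne0$ does not contain the source. It also follows that
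\begin{align*}
\rho_{k+1}(h)\le\rho_{k+1}(i)+\rho_k(h)\le3\rho_{k+1}(i),
\end{align*}
so $\sigma_{k+1}(h)\le3\sigma_{k+1}(i)$. Each ball has weight at least $16^k$. Hence the right side of \eqref{hubs} is at most
\begin{align*}
\sum_k\sum_{i\in\mathcal N}3\cdot16^{-k}4^{k+1}p_i\sigma_{k+1}(i)=48\Phi .
\end{align*}

\emph{Delay to a root.} Start at $i\in H_{k_0}$ and follow the paths, level by level, until a root is reached. Let $L_k$ be the length traveled on paths of levels below $k$. Since $\sigma_{k+1}$ is $1$-Lipschitz, $L_{k+1}\le3L_k+2\sigma_{k+1}(i)$. Thus $S=\sum_{k=k_0}^14^{-k}L_k$ satisfies $S\le\frac34S+2\Phi_i$. The mean delay of this walk is at most $\sum_{k=k_0}^04^{-k}L_{k+1}=4S\le32\Phi_i$.

Now keep only a shortest-path forest to the set of roots, with respect to the mean delays $1/w_f$. Each tree has one root, and the mean delay $t_i$ between $i$ and its root, in either direction, is at most $32\Phi_i$.

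\emph{Age.} In the tree of the source, $\E[T_i]\le t_i$. Consider another tree $\mathcal T$, of total weight $p(\mathcal T)$. The smallest push delay in $\mathcal T$ has mean $1/(\lambda p(\mathcal T))$. It belongs to node $j$ with probability $p_j/p(\mathcal T)$, independently of the link delays. Going from this node to the root and then to $i$ gives
\begin{align}
\E[T_i]\le\frac1{\lambda p(\mathcal T)}+\sum_{j\in\mathcal T}\frac{p_j}{p(\mathcal T)}t_j+t_i. \label{gather}
\end{align}
Therefore $A(w)\le q/\lambda+2\sum_ip_it_i\le112\Phi$. Finally, if all $d(i,0)\le1/(4\lambda)$, then no node is declared a root, which gives the last claim.
\end{Proof}

\subsection{A Lower Bound for Every Allocation}\label{lower}

Fix an allocation $w$. Call link $f$ \emph{$k$-fast} if $\tau_f\le4^{-k}\ell_f$. Then
\begin{align}
\Prob(f\text{ is $k$-fast})\le4^{-k}w_f\ell_f. \label{fast}
\end{align}
Buying the speed $4^k$ on link $f$ would cost $4^k\ell_f$. By \eqref{fast}, luck alone can provide an expected value of about $c_fw_f$ at \emph{each} high level. A first-moment bound therefore loses the number of levels as a factor, which is $\log n$ on the grid. To avoid this loss, we will assign each point of a link to a level according to the fast paths leading into it, without looking at the delay of the link itself.

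Let $X$ be the metric space obtained by replacing each directed link $f$ with its own segment of length $\ell_f$. Integrals over $X$ are with respect to length. The distance $d$ and the definitions \eqref{ball} and \eqref{radii} extend to all $z\in X$. Put
\begin{align}
r_k(z)=\sup_{j\le k}\sigma_j(z).
\end{align}
This function is finite, $1$-Lipschitz in $z$, nondecreasing in $k$, and at most $\rho_k(z)$. The last property gives
\begin{align}
\sum_{x\in V:\ d(i,x)<r_k(i)}p_x\le16^k. \label{light}
\end{align}

The next lemma limits how many nodes can make use of the same point. Let
\begin{align*}
I_k(z)=\{i\in\mathcal N: r_k(i)>0,\ d(i,z)\le r_k(i)/4\}.
\end{align*}

\begin{lemma}\label{overlap}
For all $z\in X$ and $L>0$,
\begin{align}
\sum_{i\in I_k(z)}p_i&\le16^k\quad\text{for every }k, \label{overlap1}\\
\sum_k16^{-k}\sum_{i\in I_k(z):\ r_k(i)\le L}p_ir_k(i)&\le3L. \label{overlap2}
\end{align}
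\end{lemma}

\begin{Proof}
If $i^*$ maximizes $r_k$ on $I_k(z)$, then all of $I_k(z)$ is within $r_k(i^*)/2$ of $i^*$. Now \eqref{light} gives \eqref{overlap1}.

For \eqref{overlap2}, fix $t\in\{L/2,L/4,\dots\}$ and consider the pairs $(i,k)$ with $i\in I_k(z)$ and $t<r_k(i)\le2t$. If there are any, choose one, $(i^*,k^*)$, with the lowest level. All nodes in these pairs are within $t/2$ of $z$, hence within $t<r_{k^*}(i^*)$ of $i^*$. By \eqref{light}, their total weight is at most $16^{k^*}$. These pairs contribute at most $2t\sum_{k\ge k^*}16^{k^*-k}\le3t$. Summing over $t$ gives \eqref{overlap2}.
\end{Proof}

A \emph{route} from $z\in X$ is a unit-speed curve $\gamma:[0,L]\to X$, with $L>0$ and $\gamma(0)=z$, that moves against the direction of the links as follows. If $z$ is a vertex, it retraces a simple directed path of $G$ ending at $z$. If $z$ is interior to a link $(y,x)$, it runs to $y$ and then retraces a simple directed path ending at $y$. It may stop at any point. A route never uses a link twice, and the remainder of a route after a time $s<L$ is again a route.

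Let $F_j(t)$ be the length of the part of $\gamma[0,t]$ that lies on $j$-fast links. For $0<\beta\le1$, the route is \emph{$(j,\beta)$-good} if
\begin{align}
L\ge\beta r_j(z)\qquad\text{and}\qquad F_j(t)\ge\beta t\quad\text{for all }t\in[0,L].
\end{align}
A good route stays good when $\beta$ is lowered. The following is a form of the rising sun lemma of F.~Riesz.

\begin{lemma}\label{sun}
Let $0<\delta<\beta\le1$, $a\ge0$ and $0<b\le\delta r_j(z)/2$. Suppose a route $\gamma$ from $z$ has $L\ge\beta r_j(z)$ and $F_j(t)\ge\beta t-a$ for all $t\in[0,L]$. Then there is a set of $s\in(0,b)$, of measure at least $\delta b-a$, for which $\gamma(s)$ is interior to a $j$-fast link and the remainder of $\gamma$ after $s$ is $(j,\beta-\delta)$-good.
\end{lemma}

\begin{Proof}
For $s\le b$, the remainder is long enough, because $2s\le\delta r_j(z)$ gives
\begin{align*}
(\beta-\delta)r_j(\gamma(s))\le(\beta-\delta)r_j(z)+s\le L-s .
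\end{align*}
Let $H(t)=F_j(t)-(\beta-\delta)t$, so that $H(t)\ge\delta t-a$, and let $M(s)=\min_{s\le t\le L}H(t)$. The function $M$ is continuous, piecewise linear and nondecreasing, with $M(0)\le0$ and $M(b)\ge\delta b-a$. On an interval where $M$ increases strictly, $M=H$. There the slope is at most one, the route is on $j$-fast links, and $H(t)\ge H(s)$ for all $t\ge s$. The last inequality says that $F_j(t)-F_j(s)\ge(\beta-\delta)(t-s)$. Since the slope is at most one, these intervals cover a length of at least $\delta b-a$ in $(0,b)$.
\end{Proof}

Call node $i$ \emph{$k$-quick} if $r=r_k(i)$ is positive and some route from $i$ of length $r$ has $F_k(r)\ge\frac{63}{64}r$. The next lemma is the heart of the converse. It says that quick nodes must be paid for, and that one payment cannot serve many levels.

\begin{lemma}\label{quick}
There is a universal constant $C_0$ such that
\begin{align}
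\sum_{i\in\mathcal N}\sum_kp_i4^{-k}r_k(i)\,\Prob(i\text{ is $k$-quick})\le C_0\,c(w).
\end{align}
\end{lemma}

\begin{Proof}
\emph{Assigning points to levels.} Let $z$ be interior to link $f$. Let $Q_j(z)$ be the supremum of the $\beta\in(0,1]$ for which $z$ has a $(j,\beta)$-good route \emph{after $\tau_f$ is replaced by zero}, with $\sup\emptyset=0$. Define
\begin{align}
\alpha_j(z)=\sup_{l\ge j}Q_l(z)-\sup_{l>j}Q_l(z).
\end{align}
These numbers are nonnegative, are independent of $\tau_f$, and satisfy $\sum_j\alpha_j(z)\le1$. Let $\chi_j(z)$ indicate that $f$ is $j$-fast. By independence and \eqref{fast},
\begin{align}
\sum_j4^j\int_X\E[\alpha_j(z)\chi_j(z)]\,dz\le\sum_fw_f\ell_f^2=c(w). \label{once}
\end{align}

\emph{Finding points to charge.} For $m\ge0$, set
\begin{align*}
\delta_m=\frac1{32(m+1)^2},\qquad S_m=\sum_{l=0}^{m-1}\delta_l<\frac1{16},\qquad\beta_m=\frac34-3S_m .
\end{align*}
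Suppose that $i$ is $k$-quick, and write $r=r_k(i)$. Every point $z$ within $r/4$ of $i$ has $r_j(z)\ge3r/4$ for all $j\ge k$. At such points and levels, Lemma~\ref{sun} may be used with $b=\delta r/4$.

Say that $m\ge0$ is \emph{reached} if some point within distance $(\frac18+S_m)r$ of $i$ has a $(k+m,\beta_m)$-good route. The route that makes $i$ quick has $F_k(t)\ge t-r/64$. Lemma~\ref{sun} with $\beta=1$, $\delta=\frac14$, $a=r/64$ and $b=r/8$ shows that $0$ is reached. Almost surely all delays are positive, so no link is $j$-fast for large $j$. Hence there is a largest reached $m$. Write $j=k+m$ and $\delta=\delta_m$.

Apply Lemma~\ref{sun} to the corresponding $(j,\beta_m)$-good route, with $a=0$ and $b=\delta r/4$. We obtain a set $Z\subset X$ of length at least $\delta^2r/4$, lying within distance $(\frac18+S_m+\frac\delta4)r\le r/4$ of $i$. Each point of $Z$ is interior to a $j$-fast link and has a $(j,\beta_m-\delta)$-good route.

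Suppose first that every link meeting $Z$ is shorter than $\delta^2r/4$. We claim that $\alpha_j(z)\ge\delta$ for all $z\in Z$. Since $Q_j(z)\ge\beta_m-\delta$, it suffices to show that $Q_l(z)\le\beta_m-2\delta$ for all $l>j$. If this fails for some $l$, then $z$ has an $(l,\beta_m-2\delta)$-good route when the delay of its link $f$ is set to zero. With the true delays, this route satisfies $F_l(t)\ge(\beta_m-2\delta)t-\ell_f$. Apply Lemma~\ref{sun} with $b=\delta r/4$ and $a=\ell_f<\delta b$. It produces a point within $(\frac18+S_{m+1})r$ of $i$ that has an $(l,\beta_{m+1})$-good route. Since $l-k\ge m+1$, this shows that $l-k$ is reached, contrary to the choice of $m$. The claim follows, and $\int_Z\alpha_j\chi_j\ge\delta^3r/4$.

Otherwise, some $j$-fast link of length at least $\delta^2r/4$ has an endpoint within $r/4$ of $i$. For any $m\ge0$, let $N_{i,k,m}$ count the $(k+m)$-fast links of length at least $\delta_m^2r_k(i)/4$ that have an endpoint within $r_k(i)/4$ of $i$. Combining the two cases, whenever $r_k(i)>0$,
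\begin{align}
r_k(i)\,\mathbf 1\{i\text{ is $k$-quick}\}\le\sum_{m\ge0}\left(r_k(i)N_{i,k,m}+\frac4{\delta_m^3}\int_{\{z:\,i\in I_k(z)\}}\alpha_{k+m}(z)\chi_{k+m}(z)\,dz\right). \label{charge}
\end{align}

\emph{Adding the charges.} Multiply \eqref{charge} by $p_i4^{-k}$, take expectations, and sum over the pairs $(i,k)$ with $r_k(i)>0$. Fix $m$. For the first term, use \eqref{fast}, and then \eqref{overlap2} with $L=4\ell_f/\delta_m^2$ at each endpoint of each link $f$. The result is at most
\begin{align*}
\sum_f2\cdot4^{-m}w_f\ell_f\cdot\frac{12\ell_f}{\delta_m^2}=\frac{24\cdot4^{-m}}{\delta_m^2}\,c(w).
\end{align*}
By \eqref{overlap1} and \eqref{once}, the second term gives at most
\begin{align*}
\frac4{\delta_m^3}\sum_k4^k\int_X\E[\alpha_{k+m}(z)\chi_{k+m}(z)]\,dz\le\frac{4\cdot4^{-m}}{\delta_m^3}\,c(w).
\end{align*}
The lemma holds with $C_0=\sum_{m\ge0}4^{-m}(24\delta_m^{-2}+4\delta_m^{-3})<\infty$.
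\end{Proof}

\begin{lemma}\label{converse}
There is a universal constant $C_1$ such that every allocation satisfies $\Phi\le C_1(A(w)+c(w))$.
\end{lemma}

\begin{Proof}
Fix a node $i$, and call level $k$ a \emph{record} if $\sigma_k(i)=r_k(i)>0$. Whenever $\sigma_k(i)>0$, there is a record $j\le k$ with $\sigma_k(i)\le r_j(i)$. Hence
\begin{align}
\Phi_i\le\frac43\sum_{k\text{ record}}4^{-k}r_k(i). \label{records}
\end{align}
Let $\mathcal E_k$ be the event that every node at distance less than $r_k(i)$ from $i$ has push delay greater than $16^{-k}/\lambda$. By \eqref{light}, $\Prob(\mathcal E_k)\ge1/e$.

A path attaining $T_i$ consists of a simple directed path $P$ of $G$ ending at $i$, possibly of length zero, preceded by a push unless $P$ starts at the source. If $k$ is a record, $\mathcal E_k$ occurs, and $i$ is not $k$-quick, then one of the following holds.
\begin{itemize}
\item $P$ is shorter than $r_k(i)$. Since $r_k(i)\le d(i,0)$, it is preceded by a push. The delay $\tau$ of this push satisfies $\tau>16^{-k}/\lambda\ge4^{-k}r_k(i)$, where we used $r_k(i)=\sigma_k(i)$. The sum of $4^{-k}r_k(i)$ over these levels is at most $\frac{16}{15}\tau$.
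\item The links of $P$ that are not $k$-fast have total length at least $r_k(i)/64$. The sum of $4^{-k}r_k(i)$ over these levels is at most
\begin{align*}
64\sum_{f\in P}\ \sum_{k:\ 4^{-k}\ell_f<\tau_f}4^{-k}\ell_f\le\frac{256}3\sum_{f\in P}\tau_f .
\end{align*}
\end{itemize}
Therefore,
\begin{align*}
\sum_{k\text{ record}}4^{-k}r_k(i)\mathbf 1_{\mathcal E_k}\le86\,T_i+\sum_k4^{-k}r_k(i)\mathbf 1\{i\text{ is $k$-quick}\}.
\end{align*}
Take expectations and average over $i$ with weights $p_i$. By \eqref{records} and Lemma~\ref{quick}, $\frac3{4e}\Phi\le86A(w)+C_0c(w)$.
\end{Proof}

\subsection{The Minimum Average Age and the Minimum Worst Age}\label{result}

We can now prove the main theorem.

\begin{theorem}\label{main}
For every undirected graph with symmetric positive link costs, all weights $p$, every $\lambda>0$ and every budget $B>0$,
\begin{align}
\Delta^*(B)\asymp\lambda_e\Psi(B),
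\end{align}
where $\Psi$ is given by \eqref{psi}. The upper bound is achieved by an allocation supported on a forest.
\end{theorem}

\begin{Proof}
Multiplying $B$ and all link costs by a common factor changes neither the feasible allocations nor $\Psi(B)$. We may therefore give $B$ any positive value.

For the lower bound, take a feasible $w$ and scale so that $B=A(w)$. Lemmas~\ref{compare} and~\ref{converse} give radii with $U+W\le32C_1A(w)$. Hence
\begin{align*}
\Psi\le U+W^2/B\le\big(32C_1+(32C_1)^2\big)A(w).
\end{align*}

For the upper bound, scale so that $B=\Psi$. The optimal radii in \eqref{psi} then have $U\le\Psi$ and $W\le\Psi$, so $\Phi\le\frac83\Psi$ by Lemma~\ref{compare}. The allocation $w$ of Lemma~\ref{forest} has $c(w)\le128B$ and $A(w)\le299\Psi$. Dividing all link rates by $128$ makes it feasible and multiplies $A$ by at most $128$. Lemma~\ref{fpp} converts both bounds into bounds on the version age.
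\end{Proof}

If the source pays for its transmissions like every other vertex, then the weights no longer affect the dynamics. We can then vary them to control the worst node. For a positive probability vector $p$ on $\mathcal N$, let
\begin{align}
W_i(p)=\int_0^{d(i,0)}\frac{dr}{\sqrt{\mu_i(r)}},\qquad\text{and let}\qquad\Gamma=\inf_p\max_{i\in\mathcal N}W_i(p).
\end{align}
This has the form of the majorizing measure functional of Fernique and Talagrand \cite{talagrand}, with $1/\sqrt\mu$ in place of $\sqrt{\log(1/\mu)}$. The minimax step below is borrowed from that theory.

\begin{theorem}\label{worst}
Suppose that there are no pushes, and that $G$, including the source, is connected and has symmetric positive link costs. Then
\begin{align}
\inf_{c(w)\le B}\ \max_{i\in\mathcal N}v_i\asymp\frac{\lambda_e\Gamma^2}B,
\end{align}
and the upper bound is achieved on a spanning tree.
\end{theorem}

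\begin{Proof}
Choose $p$ with $\max_iW_i(p)\le2\Gamma$, and apply Lemma~\ref{forest} with an auxiliary $\lambda$ small enough to obtain a spanning tree. By \eqref{layer} with $R_i=d(i,0)$, we have $\Phi_i\le\frac83\Gamma$. The tree thus costs at most $128\Gamma$, and has $\E[T_i]\le86\Gamma$ for all $i$ without using pushes. Multiplying its rates by $B/(128\Gamma)$ gives the upper bound.

Conversely, let $w$ be feasible with $t=\max_i\E[T_i]<\infty$, and fix any $p$. The allocation $\sqrt{t/B}\,w$ has cost at most $\sqrt{tB}$, and all its mean passage times are at most $\sqrt{tB}$. Adding pushes only lowers these times. Apply Lemma~\ref{converse} and let $\lambda\downarrow0$, so that $\sigma_k\uparrow\rho_k$. By \eqref{layer},
\begin{align}
\sum_ip_iW_i(p)\le6C_1\sqrt{tB}. \label{everyp}
\end{align}
The function $\sum_iq_iW_i(p)$ is continuous, convex in $p$, and linear in the probability vector $q$, which ranges over a compact convex set. By the minimax theorem \cite{sion}, $\inf_p$ and $\max_q$ may be exchanged. Hence some $q$ satisfies $\sum_iq_iW_i(p)\ge\Gamma$ for all $p$. For $p_i=\frac{q_i}2+\frac1{2n}$, the left side of \eqref{everyp} is then at least $\Gamma/2$. This gives $t\ge\Gamma^2/(144C_1^2B)$.
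\end{Proof}

\section{Minimum Version Age in a Grid}

We now return to the standard model. As in \cite{grid}, all grids wrap around and have equal sides.

\begin{corollary}\label{examples}
In the standard model on a vertex-transitive network, the minimum average version age is within universal constant factors of \eqref{transitive}. In units of $\lambda_e/\lambda$, it is $\Theta(\sqrt n)$ on the ring and $\Theta(\log^2n)$ on the square grid. It is $\Theta(1)$ on grids of fixed dimension $D\ge3$, on the hypercube, and on the fully-connected network.
\end{corollary}

\begin{Proof}
We may take integer radii. Then $\lambda U$ is the average of $n/b(R_i)$ over the nodes, and $\lambda W^2/B$ is the square of the average of $\sum_{r<R_i}b(r)^{-1/2}$. By Markov's inequality, at some node both quantities are at most twice their averages. Using the radius of this node everywhere loses a factor of at most four, so Theorem~\ref{main} gives \eqref{transitive}.

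On the $D$-dimensional grid, $b(r)$ is of order $\min\{(r+1)^D,n\}$, and radii beyond the diameter do not help. For $D=1$, we minimize $n/(R+1)+R$ and obtain $\sqrt n$. For $D=2$, we minimize $n/(R+1)^2+\log^2(R+1)$ and obtain $\log^2n$. For $D\ge3$, the sum in \eqref{transitive} stays bounded up to the diameter, where the first term takes its least value, one. The same holds for the last two networks, since $b(r)\ge2^r$ up to the diameter.
\end{Proof}

The optimal design asks a few nodes to transmit often. The next theorem gives the whole tradeoff between the age and the largest rate of a node.

\begin{theorem}\label{cap}
Consider the square grid in the standard model, and suppose in addition that each node transmits at a total rate of at most $\kappa\lambda$, where $\kappa\ge1$. Then the minimum average version age and the minimum version age of the worst node are both
\begin{align}
\asymp\frac{\lambda_e}\lambda\left(\log^2n+\Big(\frac n{\kappa^2}\Big)^{1/3}\right).
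\end{align}
\end{theorem}

\begin{Proof}
Let $R=\min\{\sqrt n,\lceil(n\kappa)^{1/3}\rceil\}$, and choose the integer $J$ with $2R\le2^J<4R$. Cut the grid into rectangles whose sides have at least $R$ and fewer than $2R$ nodes. In each rectangle, number the rows and columns from zero. Let $g(a)$ be the largest power of two dividing $a$, with $g(0)=2^J$. Give every link of the rectangle along row $a$ or column $a$ the rate
\begin{align}
\lambda\min\left\{\frac\kappa4,\frac{g(a)}{64J}\right\},
\end{align}
and give the links between rectangles rate zero. Each node transmits at rate at most $\kappa\lambda$. Each row or column has fewer than $4R$ links, and $\sum_{0\le a<2^J}g(a)=2^J+J2^{J-1}\le8JR$. Hence a rectangle uses a total rate of at most $R^2\lambda$, and the allocation is feasible.

If both coordinates of a node are multiples of $2^k$, then at most $2^{k+1}$ steps along lines with $g\ge2^k$ round both down to multiples of $2^{k+1}$. Doing this for $k=0,\dots,J-1$ leads to the corner $(0,0)$, with mean delay at most
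\begin{align*}
t=\frac1\lambda\sum_{k=0}^{J-1}2^{k+1}\left(\frac4\kappa+\frac{64J}{2^k}\right)\le\frac1\lambda\left(\frac{32R}\kappa+128J^2\right).
\end{align*}
As in \eqref{gather}, every node has $\E[T_i]\le n/(\lambda R^2)+2t$. The choice of $R$ gives the upper bound.

For the lower bound, Corollary~\ref{examples} provides the term $\log^2n$. Let $x=\frac1{32}(n/\kappa^2)^{1/3}$. We may assume $x\ge1$, so that $L=\lceil44\kappa x\rceil\le45\kappa x$. If $T_i\le x/\lambda$, then either a node fewer than $L$ hops from $i$ has push delay at most $x/\lambda$, or a simple path of $L$ links ending at $i$ has delay at most $x/\lambda$. The first event has probability at most $4L^2x/n<\frac14$. Since every link rate is at most $\kappa\lambda$, the second has probability at most $4^L(\kappa x)^L/L!\le(e/11)^L<\frac14$. Thus $\E[T_i]\ge x/(2\lambda)$ for every node.
\end{Proof}

\section{Discussion}

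\begin{remark}
For $\kappa=1$, Theorem~\ref{cap} says that the order $n^{1/3}$ found in \cite{grid} cannot be improved by splitting each node's rate unevenly. The gain comes from moving rate between nodes. Averaging a full-budget allocation over the symmetries of the grid returns the equal rates, and can raise the age from order $\log^2n$ to order $n^{1/3}$. The age is therefore far from convex in the link rates.
\end{remark}

\begin{remark}
Link costs can model transmission energy. Suppose that any two nodes of the square grid may communicate, at a cost equal to their hop distance raised to a fixed path-loss exponent $\eta>0$, and keep $B=n\lambda$. For $\eta\ge2$, the metric $d$ is still the hop distance. Theorem~\ref{main} then shows that long-range links do not improve on the order $\log^2n$. For $\eta<2$, a ball of radius $r$ has order $\min\{(1+r)^{4/\eta},n\}$ nodes, and the minimum age is $\Theta(\lambda_e/\lambda)$.
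\end{remark}

\begin{remark}\label{oneway}
Forests need not be near-optimal with one-way links. Omit the pushes, and let the source feed $M=2^K$ relays over unit-cost links, with $B=M$. For each $k=0,\dots,K$, split the relays into blocks of size $2^k$. For each block, add a user of unnormalized weight $4^k$, who hears the relays of the block over one-way links. Let the costs of these links and the weights of the relays tend to zero.

If every relay is fed at rate one, a user of class $k$ has mean passage time $2^{-k}$, and the weighted total is $(K+1)M$. In a tree, each user listens to one relay. Let $y_a$ be the weight served by relay $a$. A relay serves at most one user of each class, so $\sqrt{y_a}$ is at least half the sum of $2^k$ over its users. Hence $\sum_a\sqrt{y_a}\ge(K+1)M/2$. By the Cauchy--Schwarz inequality, the weighted total $\sum_ay_a/w_a$ is at least $(K+1)^2M/4$. Here the luck of a single link does serve all levels, which is what Lemma~\ref{quick} rules out under symmetric costs.
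\end{remark}

\begin{remark}
Our lower bounds concern fixed rates and independent links. They do not cover policies that react to the state of the network, such as those of \cite{opportunistic}. Theorem~\ref{main} also assumes that the push rates are proportional to the weights in the objective, as they are in the standard model. The universal constants produced by the proofs are large, and we have not tried to optimize them.
\end{remark}

\section{Numerical Results}

To indicate the sizes at which the gain on the grid appears, we evaluate one explicit design in closed form; no simulation is involved. Let $n=9^{K+1}$ with $K\ge1$, and cut the grid into nine squares of side $3^K$. Subdivide each square repeatedly into nine. Within a square of side $3^{k+1}$, for $0\le k<K$, join the centers of the nine subsquares by six vertical segments and two horizontal segments in the middle row, each of $3^k$ edges. On the way to the center, a vertical segment serves $u=1$ subsquare and a horizontal one serves $u=3$.

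Add the rate $\theta3^k\sqrt u$ along each segment, in both directions. With $a=(6+2\sqrt3)/9$, the total rate is $2nKa\theta$, and the average delay to the center is at most $Ka/\theta$. We take $\theta=\lambda/(2Ka)$. The argument for \eqref{gather} then bounds the average version age by $(9+4a^2K^2)\lambda_e/\lambda$, where $4a^2<4.424$. The table compares this bound, for $\lambda_e=\lambda$, with the fit $1.45n^{1/3}$ reported in \cite{grid} for equal rates. That fit was obtained for $n\le10^4$ and is extrapolated here.
\begin{center}
\begin{tabular}{l|cccc}
$n$ & $9^4$ & $9^6$ & $9^7$ & $9^9$\\ \hline
equal rates, $1.45n^{1/3}$ & 27 & 117 & 244 & 1057\\
upper bound for this design & 49 & 120 & 169 & 293
\end{tabular}
\end{center}
The bound meets the fit at about half a million nodes. For smaller grids, it does not show an advantage over equal rates.

\section{Conclusion}

We determined, up to universal constants, the smallest average version age that fixed-rate Poisson gossip can achieve under a shared budget on any undirected network with symmetric costs. It is governed by the integral of the inverse square root of the ball weights, and a forest attains it up to a constant factor. On the square grid, redistributing the same total rate lowers the age from order $n^{1/3}$ to order $\log^2n$, and no fixed allocation achieves a smaller order.

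\end{document}
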